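\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{exa}{Example}

\def\ta{{\tilde a}}
\def\tr{{\tilde r}}
\def\y{{\mathbf y}}
\def\x{{\mathbf x}}
\def\Y{{\mathbf Y}}
\def\S{{\mathcal S}}
\def\M{{\mathcal M}}
\def\Err{{\mathcal E}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\eps{\varepsilon}

\title{All but a Few: Optimal Accuracy under a\\ Bayesian Disclosure Risk Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk profile states how far a data release may raise the probability of a disclosure at each level of prior risk. Kazan and Reiter convert a profile into a differential privacy budget. We ask how accurate \emph{any} release can be when the profile must hold, for every output, for the average risk among the $n$ individuals in the file. Suppose the profile permits absolute risk $\ta$ or relative risk $e^\eps$, and let $\kappa=n\ta(1-e^{-\eps})$. We show that the minimax error for $d$ counts is of order $\min\{n,d/\eps\}/\sqrt{\kappa}$ once $d$ exceeds $\kappa$ by a logarithmic factor. This is $\sqrt\kappa$ times smaller than under pure differential privacy. The upper bound comes from altering the Gaussian mechanism on an event of negligible probability, after which no output can expose more than a prescribed number of individuals. The lower bound holds even if all adversaries have i.i.d.\ priors. We also give nearly matching bounds for a broad class of other profiles.
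\end{abstract}

\section{Introduction}\label{sec:intro}

An agency that publishes statistics under differential privacy (DP) \cite{dmns} must select a privacy budget $\eps$. Kazan and Reiter \cite{kr} propose that it first write down a \emph{risk profile}, which gives the largest acceptable posterior-to-prior ratio of disclosure probabilities at each prior. They then compute a budget that enforces the profile for every possible output. Their leading profile is satisfied when either the posterior is at most $\ta$ or the ratio is at most $\tr$. It responds to the argument of Hotz et al.\ \cite{hotz} that a large relative increase is harmless if the absolute risk stays small.

The purpose of a profile is to let the agency publish more accurate statistics. This raises a question that the conversion to $\eps$ does not address: what is the best accuracy compatible with a given profile? The question is most pressing for large releases. Pure DP adds noise of order $d/\eps$ to each of $d$ counts. The Gaussian mechanism needs only about $\sqrt d/\eps$, but it has rare outputs that disclose everyone at once, and so it violates the profile.

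The answer depends on whose risk is bounded. If the profile must hold for each individual against an adversary who knows all other records, then pure DP is forced, and the tolerance for small absolute risks is worth almost nothing. We study two other natural readings. In the first, adversaries have arbitrary independent priors and the profile bounds the expected fraction of the file that is disclosed. In the second, it bounds each individual's risk against adversaries who model the records as i.i.d. The two readings have the same answer, and it is far from the DP answer. Our contributions are as follows.
\begin{itemize}
\item We construct a mechanism that answers $d$ adaptively chosen counting queries with error $O(d/(\eps\sqrt k))$, down to the accuracy of the Gaussian mechanism. For \emph{every} data set and \emph{every} output, all but $2k$ individuals have privacy loss at most $\eps+\log2$ (Theorem~\ref{thm:mech}).
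\item We determine, up to universal constants, the minimax error for $d$ counts over all mechanisms that meet the leading profile of \cite{kr}. For fixed $\tr$, the only values of $d$ left open form a window of polylogarithmic width. Below it, the exact counts can be released with high probability (Theorem~\ref{thm:main}).
\item For a broad class of profiles, we show that two numbers read from the profile determine the optimal error, up to logarithmic factors in $d$ (Theorem~\ref{thm:general}).
\end{itemize}

\section{Background and Motivation}\label{sec:prelim}

\subsection{Differential Privacy}

The agency holds records $\Y=(Y_1,\dots,Y_n)$ from a finite set $\mathcal Y$, where $n\ge2$. An individual's absence can be represented by a reserved value. A mechanism releases $T^*$ with density $f(t\mid\y)$ relative to a fixed measure. We write $\y^{i\to y}$ for $\y$ with its $i$th record replaced by $y$, and set
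\[
\underline f_i(t\mid\y)=\min_{y\in\mathcal Y}f(t\mid\y^{i\to y}).
\]
The \emph{privacy loss} of individual $i$ at output $t$ is $\log(f/\underline f_i)$. The mechanism is $\eps$-DP if this never exceeds $\eps$. It is $(\eps,\delta)$-DP \cite{dkmmn} if $P[T^*\in E\mid\y]\le e^\eps P[T^*\in E\mid\y^{i\to y}]+\delta$ for all $E,\y,i,y$.

Our benchmark is the release of \emph{$d$ counts}. Here $\mathcal Y=\{0,1\}^d$ and $T(\Y)=\sum_iY_i$. The error of a mechanism is its worst-case root mean squared error per count,
\[
\Err=\max_{\y}\Big(\tfrac1d\,\E\|T^*-T(\y)\|^2\Big)^{1/2}.
\]
For large $d$, the least error under $\eps$-DP is of order $\min\{n,d/\eps\}$ \cite{ht}. Throughout, vector norms are Euclidean, and $c,C$ denote positive universal constants whose values may change between appearances.

\subsection{File-level Measures of Disclosure Risk}

As in \cite{kr}, the adversary knows the mechanism and has a model $\M$ under which the records are independent. They need not be identically distributed, and any of them may be known exactly. A disclosure for individual $i$ is an event $Y_i\in\S_i$. Its prior and posterior probabilities are
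\[
p_i=P_\M[Y_i\in\S_i],\qquad a_i(t)=P_\M[Y_i\in\S_i\mid T^*=t].
\]
Our $p_i$ corresponds to the product $p_iq_i$ in \cite{kr}. The \emph{file-level} risks are the averages $\bar p=n^{-1}\sum_ip_i$ and $\bar a(t)=n^{-1}\sum_ia_i(t)$. Thus $n\bar p$ and $n\bar a(t)$ are the expected numbers of disclosures before and after the release. Expected numbers of disclosures are a standard risk summary in statistical disclosure limitation \cite{reiter}.

\subsection{Risk Profiles}\label{sec:profiles}

A risk profile is a function $r^*(p)$ that bounds the posterior-to-prior ratio. The leading example of \cite{kr} is
\begin{equation}\label{eq:kr}
r^*(p)=\max\{\ta/p,\ \tr\},\qquad 0<\ta<1<\tr.
\end{equation}
Suppose first that we require $a_i(t)\le p_ir^*(p_i)$ for every individual and every $\M$. Consider an adversary who knows all other records and gives probabilities $\ta/\tr$ and $1-\ta/\tr$ to two values of $Y_i$. By Bayes' rule, the likelihood ratio of these values can be at most $(\tr-\ta)/(1-\ta)$. So the mechanism must be DP with budget $\log\{(\tr-\ta)/(1-\ta)\}$, the value recommended in \cite{kr} for protecting inclusion. This is an instance of a known characterization of DP \cite{km}. When $\ta\le1/2$, this budget lies between $\log\tr$ and $2\log\tr$, so $\ta$ hardly matters. We therefore turn to the following requirements.

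\begin{defi}[Meeting a Profile]\label{def:meet}
A mechanism meets $r^*$ \emph{at the file level} if
\[
\bar a(t)\le\bar p\,r^*(\bar p)
\]
for every $\M$, all sets $\S_1,\dots,\S_n$ with $\bar p>0$, and every $t$ with positive density under $\M$. It meets $r^*$ \emph{for i.i.d.\ adversaries} if this holds whenever $\M$ is i.i.d.\ and $\S_1=\dots=\S_n$.
\end{defi}

Neither requirement allows a failure probability, and the adversary may choose the sets after seeing $t$. The first requirement implies the second. If the mechanism treats the records symmetrically, as ours do, then $a_i(t)=\bar a(t)$ in the i.i.d.\ case. The second requirement is then the individual guarantee of \cite{kr}, restricted to i.i.d.\ models. We prove upper bounds under the first requirement and lower bounds under the second.

\section{Theoretical Results}\label{sec:results}

This section states the main results. Supporting lemmas are in Appendix~\ref{app:result} and all proofs are in Appendix~\ref{app:proof}. We begin with a condition that involves no prior and controls file-level risk.

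\begin{defi}[Capped DP]\label{def:cap}
Fix $\eps,k\ge0$. When $f(t\mid\y)>0$, the \emph{exposure} of individual $i$ is
\[
\xi_i(t,\y)=\Big(1-e^\eps\,\underline f_i(t\mid\y)/f(t\mid\y)\Big)_+\in[0,1].
\]
The mechanism is \emph{$(\eps,k)$-capped} if $\sum_i\xi_i(t,\y)\le k$ for all such $t$ and $\y$.
\end{defi}

The case $k=0$ is $\eps$-DP. A privacy loss above $\eps+\log2$ gives an exposure above $1/2$, so at most $2k$ individuals can have such a loss. It is useful to compare the definition with approximate DP. Averaging the exposure over \emph{outputs} gives a $\delta$: if $\E\,\xi_i(T^*,\y)\le\delta$ for all $i$ and $\y$, the mechanism is $(\eps,\delta)$-DP. Definition~\ref{def:cap} instead sums the exposure over \emph{individuals}.

\begin{lem}\label{lem:cap}
An $(\eps,k)$-capped mechanism satisfies
\begin{equation}\label{eq:affine}
\sum_ia_i(t)\le k+e^\eps\sum_ip_i
\end{equation}
for every $\M$, all sets $\S_i$, and every $t$ with positive density. The property is preserved by post-processing and by data-independent mixtures. Under adaptive composition, the values of $\eps$ add and the values of $k$ add.
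\end{lem}

Publishing the scaled total of a simple random sample of $\lfloor k\rfloor\ge1$ records is $(0,k)$-capped, because it is a mixture of mechanisms that ignore all other records. Its error is at most $n/(2\sqrt{\lfloor k\rfloor})$. The Gaussian mechanism is not $(\eps,k)$-capped for any $k<n$: on a file of identical records, every exposure tends to $1$ far in one tail.

We now repair the Gaussian mechanism. An analyst submits queries $g_1,\dots,g_d:\mathcal Y\to\R$, each of which may depend on the earlier answers. We assume that $\sum_vg_v(y)^2\le\Delta^2$ for every $y$ and every sequence of answers. For counting queries, $\Delta=\sqrt d$.

\begin{defi}[Reweighted Gaussian Mechanism]\label{def:mech}
Given $\eps>0$, $k\ge4$ and $0<\delta\le1$, let
\[
h=\lfloor k/4\rfloor,\qquad\gamma=\eps/25,\qquad\theta_0=\max\{d/h,\ 2\log(4n/\delta),\ \eps\}.
\]
A \emph{state} $\omega=(\theta,L)$ consists of a scale $\theta\in\{\theta_0,2\theta_0,4\theta_0,\dots\}$ and an ordered list $L$ of $s\ge0$ pairs $(i_l,\sigma_l)\in\{1,\dots,n\}\times\{\pm1\}$, with repeats allowed. Draw one secret state with probability
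\[
\pi(\omega)\propto\theta^{d/2}\exp\{-\theta(h+s)^2/h\}.
\]
Using independent standard normal variables $G_v$, answer query $v$ with
\[
T_v^*=\sum_{i=1}^ng_v(Y_i)+\frac\theta\gamma\sum_{l=1}^s\sigma_l\,g_v(Y_{i_l})+\frac{\Delta\sqrt\theta}{\gamma}\,G_v.
\]
\end{defi}

\begin{thm}\label{thm:mech}
The reweighted Gaussian mechanism is both $(\eps,k)$-capped and $(\eps,\delta)$-DP. Each answer has root mean squared error at most $38\Delta\sqrt{\theta_0}/\eps$. For counting queries and $\eps\le1$, this is
\[
O\bigg(\frac{d}{\eps\sqrt k}+\frac{\sqrt{d\log(2n/\delta)}}{\eps}\bigg).
\]
With probability at least $1-\delta$, the list is empty and $\theta=\theta_0$.
\end{thm}

Thus the mechanism almost always adds plain Gaussian noise. The other states matter because they supply a competing explanation for extreme outputs. If an output points strongly toward the records of many individuals, an observer finds it more plausible that a few of those records were given large weights. The output then says little about the rest.

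Our main result is that this mechanism and random sampling together are optimal for the profile \eqref{eq:kr}.

\begin{thm}\label{thm:main}
Let $r^*$ be the profile \eqref{eq:kr} with $\ta\le1/2$. Put $\eps=\log\tr$ and $\kappa=n\ta(1-1/\tr)$, and assume $\kappa\ge8$.
\begin{enumerate}
\item[(a)] If $d\ge C\kappa\log(n\tr)$, the least error $\Err^*$ of a release of $d$ counts that meets $r^*$ satisfies
\[
c\,\frac{\min\{n,d/\eps\}}{\sqrt\kappa}\le\Err^*\le C\,\frac{\min\{n,d/\eps\}}{\sqrt\kappa}.
\]
This holds under either requirement in Definition~\ref{def:meet}.
\item[(b)] If $d\log(n+1)\le\eps\kappa/8$, some mechanism meets $r^*$ at the file level and releases all $d$ counts exactly with probability at least $1-e^{-\eps\kappa/8}$.
\end{enumerate}
\end{thm}

The quantity $\kappa$ is the number of additional disclosures that the profile permits at the prior $\ta/\tr$, where its two clauses meet. The lower bound places no restriction on the form of the mechanism. It therefore covers swapping, suppression and synthetic data as well as noise addition. The same proof gives the price of capping the number of exposed individuals.

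\begin{cor}\label{cor:cap}
Let $\eps>0$, $4\le k\le n/C$ and $d\ge Ck(\eps+\log n)$. The least error of an $(\eps,k)$-capped release of $d$ counts is within universal constant factors of $\min\{n,d/\eps\}/\sqrt k$.
\end{cor}

\section{Using a Risk Profile for Setting $\eps$ and $k$}\label{sec:general}

We now consider a general profile $r^*:(0,1]\to[8,\infty)$. We assume it is continuous and nonincreasing, and that the permitted posterior $p\,r^*(p)$ is nondecreasing. For $0<\ell\le n$, define
\[
p(\ell)=\sup\{p:\ np\,r^*(p)\le\ell\},\qquad
\eps^*(\ell)=\log\frac{\ell}{n\,p(\ell)},\qquad
\chi(\ell)=\ell\,\eps^*(\ell).
\]
If the set is empty, we put $p(\ell)=0$ and $\eps^*(\ell)=\infty$. Otherwise $\eps^*(\ell)=\log r^*(p(\ell))$. Hence $\eps^*$ is nonincreasing and exceeds $2$.

Informally, $\chi(\ell)$ is the information an adversary needs in order to violate the profile with $\ell$ disclosures. A release of $d$ counts carries about $d$ units of information. The values of $\ell$ that constrain the agency are therefore those with $\chi(\ell)$ below about $d$.

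\begin{thm}\label{thm:general}
Let $r^*$ be as above and let $1\le j\le m\le n$.
\begin{enumerate}
\item[(a)] Suppose $Cj\le m\le n/2$ and $\chi(\ell)\le d/(64\log n)$ for all $\ell\in[j,m]$. Then every release of $d$ counts that meets $r^*$ for i.i.d.\ adversaries has error at least $c\,m/\sqrt j$.
\item[(b)] Suppose $\chi(\ell)\ge6d\log(n+1)$ for all $\ell\in[1,n]\setminus[j,m]$. Then some release of $d$ counts meets $r^*$ at the file level with error at most $C\,m/\sqrt j$.
\end{enumerate}
\end{thm}

When the sublevel sets of $\chi$ are intervals, the two parts apply the same formula to the intervals at levels $d/(64\log n)$ and $6d\log(n+1)$. The proof of (b) tells the agency how to proceed. The left endpoint sets the cap $k\approx j/2$, and the right endpoint sets the budget. As in \cite{kr}, the calculation uses no confidential data.

\begin{exa}
An agency adopts $r^*(p)=8/\sqrt p$, which tolerates arbitrarily large relative risks at small priors.
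\end{exa}

Here $\chi(\ell)=\ell\log(64n/\ell)$. We may take $j=1$ and, up to logarithmic factors, $m=\min\{n,d\}$. So no mechanism improves on pure DP by more than logarithmic factors. By contrast, under \eqref{eq:kr} we have $\chi(\ell)=\infty$ for all $\ell<n\ta$. The gain in Theorem~\ref{thm:main} thus comes from the tolerance for absolute risk, and this power law does not reproduce it.

\section{Comparing Trade-offs in Privacy and Utility}\label{sec:tradeoff}

Table~\ref{tab:rates} compares the available releases in the setting of Theorem~\ref{thm:main}(a), with errors expressed as proportions of $n$. The optimal error is the \emph{product} of the error of pure DP and the error of sampling.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
Release & Order of $\Err/n$ & Meets the profile\\\hline
Pure DP & $d/(\eps n)$ & yes\\
Random sample & $1/\sqrt\kappa$ & yes\\
Gaussian & $\sqrt{d\log(1/\delta)}/(\eps n)$ & no\\
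Reweighted Gaussian (optimal) & $d/(\eps n)\cdot1/\sqrt\kappa$ & yes
\end{tabular}
\caption{Releases of $d$ counts under the file-level profile \eqref{eq:kr}, for $\eps\le1$ and $C\kappa\log(n\tr)\le d\le\eps n$.}
\label{tab:rates}
\end{table}

\begin{exa}
An agency with a large file wishes to publish $d=n^{3/4}$ counts. It requires that, whatever the output, the expected number of disclosures either stay below $\sqrt n$ or at most triple.
\end{exa}

This is \eqref{eq:kr} with $\ta=n^{-1/2}$ and $\tr=3$. Pure DP and sampling both give error of order $n^{3/4}$ per count. The reweighted Gaussian mechanism gives order $n^{1/2}$, and no release does better. Because $\delta$ can be taken as $4ne^{-d/\kappa}$, each individual also keeps a strong approximate DP guarantee.

If instead $\ta$ and $\tr$ stay fixed as $n$ grows, Theorem~\ref{thm:main} supports traditional practice. On the order of $n/\log n$ counts can be published exactly, and beyond the order of $n\log n$ counts a random sample is optimal.

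\section{Relationship to Prior Work}\label{sec:priorwork}

Kazan and Reiter \cite{kr} give budgets that suffice for a profile. Later work extends their approach to approximate DP, with risk bounds that may fail with small probability \cite{kszjy}, and to posterior-to-posterior risks \cite{pr}. Steinke, Nasr and Jagielski \cite{snj} and Swanberg et al.\ \cite{swanberg} bound the number of individuals who can be attacked successfully under independent priors. Their bounds hold for each output under pure DP, but only on average over outputs under approximate DP. These works derive risk bounds from a privacy definition. We start from the risk bound and optimize over all mechanisms.

The closest definitions to ours are those of Livni, Moran, Nissim and Pabbaraju \cite{lmnp}. They relax DP by exempting $k$ records, which the algorithm may select, and they characterize the resulting PAC learnability. The idea of such an exemption is theirs. Definition~\ref{def:cap} is a per-output form of it in which no set of records is designated. When the $k$ exempt records are fixed in advance, Lowy et al.\ \cite{lowy} show that, up to logarithmic factors, one cannot estimate a mean better than by using those records alone or by ignoring the exemption. Corollary~\ref{cor:cap} shows that letting the exposed individuals depend on the output replaces the minimum of the two errors by their product. Steinke and Ullman \cite{su} interpolate between pure and approximate DP through $\delta$. We are not aware of an earlier interpolation through the number of individuals affected.

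Several of our tools are standard. The analysis of the mechanism uses Maurey's random sparsification \cite{pisier} and a perceptron-type greedy step. The lower bound adapts the packing method \cite{ht}. Since group privacy is unavailable, we differentiate with respect to the prior, as in fingerprinting arguments \cite{dssuv}. One boundary case uses an inner-product tracing attack like that of \cite{dssuv}. Theorem~\ref{thm:main}(b) is a description-length argument in the manner of \cite{dfhprr}.

\section{Commentary}\label{sec:concl}

Accepting a small absolute risk permits a polynomial gain in accuracy while keeping a guarantee that holds for every output. To obtain the gain, the agency must summarize its profile by a cap $k$ as well as a budget $\eps$.

The file-level guarantee is weaker than an individual guarantee against all adversaries, and Section~\ref{sec:profiles} shows that some weakening is necessary. Between the two lies the following consequence of \eqref{eq:affine}. If the mechanism is symmetric and the adversary gives $g$ individuals the same prior, each of them has $a_i(t)\le k/g+e^\eps p_i$, whatever the adversary knows about the others. We caution that the exact release in Theorem~\ref{thm:main}(b) does not protect an individual from an adversary who knows all other records. The mechanism of Theorem~\ref{thm:mech} does.

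Our results concern orders of magnitude. The constants are large, and the mechanism would need a sharper calibration before use. It remains open to close the window between the two parts of Theorem~\ref{thm:main}, and to find the optimal error for each particular workload of queries.

\appendix

\section{Additional Results}\label{app:result}

The first lemma bounds the risk of any short release.

\begin{lem}\label{lem:short}
Take a mechanism with outputs in $\{0,\dots,n\}^d$, and with probability $\beta>0$ replace its output by a uniform one. Let $B\ge d\log(n+1)+\log(1/\beta)$. Then for every $\M$, all sets $\S_i$, every $t$ and every $\lambda>0$,
\[
a_i(t)\le e^Bp_i\qquad\text{and}\qquad\lambda\sum_ia_i(t)\le B+(e^\lambda-1)\sum_ip_i.
\]
\end{lem}

The next lemma is the core of Theorem~\ref{thm:mech}. Use the notation of Definition~\ref{def:mech}. Let $u\in\R^d$, and let $\x=(x_1,\dots,x_n)$ be vectors of norm at most $1$. For a state $\omega=(\theta,L)$, put $x_L=\sum_l\sigma_lx_{i_l}$ and $\rho=u-\theta x_L$, and define
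\[
H(\omega;u,\x)=\frac{\theta(h+s)^2}{h}+\frac{\|\rho\|^2}{2\theta},\qquad W(u;\x)=\sum_\omega e^{-H(\omega;u,\x)}.
\]
Call $\omega$ \emph{good} for $(u,\x)$ if $s<4h$ and $|\langle\rho,x_i\rangle|\le12\theta$ for all $i$.

\begin{lem}\label{lem:good}
For every $u$ and $\x$, the states that are not good contribute at most a fraction $\eta=2e^{-\theta_0}$ of $W(u;\x)$.
\end{lem}

For the lower bounds we use an auxiliary problem. A \emph{signed-sum mechanism} takes records $Z_1,\dots,Z_n\in\{0\}\cup\{\pm1\}^D$ and returns $\hat T\in\R^D$. It has error $\alpha$ if $\E\|\hat T-\sum_iZ_i\|^2\le\alpha^2D$ on every data set. Let $N$ be the number of nonzero records. A continuous function $\Phi$ is a \emph{ceiling} for the mechanism if
\[
\E[N\mid\hat T\in E]\le\Phi(p)
\]
for every i.i.d.\ prior with $P[Z_i\ne0]=p\in(0,1/2]$ and every set $E$ of positive probability. Taking $E=\R^D$ shows that $\Phi(p)\ge np$.

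\begin{lem}\label{lem:embed}
Let $d\ge32$ and $D=\lceil d/4\rceil$. A release of $d$ counts with error $\Err$ yields a signed-sum mechanism with error $3\Err$ and the following ceilings:
\begin{enumerate}
\item[(i)] $np\,r^*(p)$, if the release meets a continuous profile $r^*$ for i.i.d.\ adversaries;
\item[(ii)] $k+e^\eps np$, if the release is $(\eps,k)$-capped;
\item[(iii)] $4\kappa+\tr np$, if the release meets \eqref{eq:kr} for i.i.d.\ adversaries, $\ta\le1/2$, $\kappa\ge1$ and $d\ge4\log_2(n\tr)$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:core}
Let a signed-sum mechanism have error $\alpha$ and ceiling $\Phi$. Let $D\ge8$, $j\ge1$, $2^{27}j\le m\le n/2$ and $0<p_0\le m/n$. If $\Phi(p_0)\le j$ and
\[
A:=\int_{p_0}^{m/n}\min\{2m,\ \Phi(p)-np\}\,\frac{dp}p\le\frac D4,
\]
then $\alpha>2^{-14}m/\sqrt j$.
\end{lem}

\begin{lem}\label{lem:linear}
Let a signed-sum mechanism have error $\alpha$ and ceiling $k+e^\eps np$, where $\eps>0$, $1\le k\le2^{-29}n$ and $D\ge2^{33}k(\eps+\log n)$. Then $\alpha\ge c\min\{n,D/\eps\}/\sqrt k$.
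\end{lem}

\section{Proofs}\label{app:proof}

\subsection{Risk Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Fix $t$, and set $\xi_i=0$ where $f=0$. We have $f\le\xi_if+e^\eps\underline f_i$. Moreover $\underline f_i\le f$, and $\underline f_i$ does not depend on the $i$th record. By independence,
\[
\E_\M[\mathbf 1\{Y_i\in\S_i\}f]\le\E_\M[\xi_if]+e^\eps p_i\,\E_\M[f].
\]
Summing over $i$ and dividing by $\E_\M[f]$ gives \eqref{eq:affine}.

Next, the definition is equivalent to the inequalities
\[
\sum_i\max_y\big(f(t\mid\y)-e^\eps f(t\mid\y^{i\to y})\big)_+-kf(t\mid\y)\le0.
\]
The left side is a sublinear function of the vector $f(t\mid\cdot)$. Post-processing and mixing replace these vectors by nonnegative combinations or integrals of them, so they preserve the inequalities.

Finally, the likelihood of a fixed transcript of two mechanisms is a product $f^{(1)}f^{(2)}$. Replacing record $i$ multiplies it by at least $e^{-\eps_1-\eps_2}(1-\xi_i^{(1)})(1-\xi_i^{(2)})$. Hence the combined exposure is at most $\xi_i^{(1)}+\xi_i^{(2)}$.
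\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Every likelihood lies in $[e^{-B},1]$, so the posterior has density at most $e^B$ relative to the prior. This proves the first claim. Let $N=\sum_i\mathbf 1\{Y_i\in\S_i\}$. By Jensen's inequality and independence,
\[
e^{\lambda\E_\M[N\mid t]}\le\E_\M[e^{\lambda N}\mid t]\le e^B\,\E_\M[e^{\lambda N}]\le\exp\Big\{B+(e^\lambda-1)\sum_ip_i\Big\}.\qedhere
\]
\end{proof}

\subsection{The Reweighted Gaussian Mechanism}

We first bound the distribution of the state. Note that $\theta_0\ge4$, $d\le\theta_0h$ and $4n\le\delta e^{\theta_0/2}$. Consider a state with $\theta=2^b\theta_0$ and list length $s$. Its weight relative to the state $(\theta_0,\emptyset)$ is at most
\[
2^{bd/2}\exp\{-\theta_0h(2^b-1)-2\theta_0s\}\le\exp\{-\theta_0(2^b-1)/2-2\theta_0s\},
\]
where we used $b\le2^b-1$. There are $(2n)^s\le e^{\theta_0s}$ lists of length $s$. Hence $\pi$ is well defined, $W$ is finite, and the pair $(b,s)$ has probability at most $\exp\{-\theta_0(2^b-1)/2-\theta_0s\}$. For $\theta_0\ge4$,
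\[
\sum_{b\ge0}4^be^{-\theta_0(2^b-1)/2}\le1.6,\qquad\sum_{s\ge0}e^{-\theta_0s}\le1.02,\qquad\sum_{s\ge0}\theta_0^2s^2e^{-\theta_0s}\le0.32.
\]
Summing over $(b,s)$ therefore gives
\begin{equation}\label{eq:state}
\E\theta\le2\theta_0,\qquad\E[\theta^2s^2]\le1,\qquad\pi(s\ge1)\le2e^{-\theta_0},\qquad\pi(b\ge1)\le2e^{-\theta_0/2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
We map each state that is not good to a state with much smaller $H$.

First suppose $s\ge4h$. Double the scale, and keep each entry of $L$ independently with probability $1/2$. This gives a random state $\omega'=(2\theta,L')$ whose list has length $s'$, where
\[
\E(h+s')^2=(h+s/2)^2+s/4,\qquad\E\|u-2\theta x_{L'}\|^2\le\|\rho\|^2+\theta^2s.
\]
It follows that
\[
\E H(\omega')-H(\omega)\le\theta\Big(h-\frac{s^2}{2h}+\frac s{2h}+\frac s4\Big)\le\theta s\Big(\frac14-2+\frac12+\frac14\Big)=-\theta s.
\]
So we can assign to $\omega$ a state $\omega'$ of twice the scale with $e^{-H(\omega)}\le e^{-\theta_0s}e^{-H(\omega')}$. Each $\omega'$ is assigned to at most $(2n)^s$ states of list length $s$. Since $2ne^{-\theta_0}\le\frac12e^{-\theta_0/2}$, these states contribute at most
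\[
\sum_{s\ge4}(2ne^{-\theta_0})^s\,W\le e^{-\theta_0}W.
\]

Now suppose $s\le4h-1$ and $|\langle\rho,x_i\rangle|>12\theta$ for some $i$. Append the first such $i$ to the list, with the sign of $\langle\rho,x_i\rangle$. The change in $H$ is
\[
\theta\,\frac{2(h+s)+1}h-|\langle\rho,x_i\rangle|+\frac{\theta\|x_i\|^2}2\le10\theta-12\theta+\frac\theta2\le-\theta_0.
\]
This map is injective, because deleting the last entry inverts it. So these states also contribute at most $e^{-\theta_0}W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mech}]
The last claim follows from \eqref{eq:state}. For accuracy, note that $|g_v|\le\Delta$ and that $G_v$ is independent of $\omega$ and $g_v$. By \eqref{eq:state}, the mean squared error of answer $v$ is at most
\[
\frac{\Delta^2}{\gamma^2}\,\E[\theta^2s^2+\theta]\le\frac{9\Delta^2\theta_0}{4\gamma^2}\le\frac{38^2\Delta^2\theta_0}{\eps^2}.
\]

For privacy, condition on any randomness of the analyst and fix a transcript $t\in\R^d$. The transcript determines all the queries, whatever the data. Put
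\[
x_i=\big(g_1(y_i),\dots,g_d(y_i)\big)/\Delta,\qquad u=\gamma\Big(t/\Delta-\sum_ix_i\Big).
\]
Given $\omega$, the density of $t$ is a product of $d$ conditional normal densities. It is proportional to $\theta^{-d/2}\exp\{-\|u-\theta x_L\|^2/(2\theta)\}$. The factor $\theta^{-d/2}$ cancels the factor $\theta^{d/2}$ in $\pi$. Hence $f(t\mid\y)$ equals $W(u;\x)$ times a constant that depends on neither $t$ nor $\y$. The share of a state in $W(u;\x)$ is its conditional probability given $t$ and $\y$.

If $\omega$ is good for a pair $(u,\x)$, then for every $i$,
\begin{equation}\label{eq:shift}
H(\omega;u\pm\gamma x_i,\x)-H(\omega;u,\x)\le12\gamma+\frac{\gamma^2}{2\theta}\le\frac\eps2,
\end{equation}
because $\gamma\le\theta$.

Now replace record $i$ by any value. This changes $x_i$ to some $x_i'$, changes $\x$ to $\x'$, and changes $u$ to $u'=u+\gamma x_i-\gamma x_i'$. Let $w_i$ be the share of $W(u;\x)$ from good states whose list mentions $i$. If a list does not mention $i$, then $H(\omega;\cdot,\x')=H(\omega;\cdot,\x)$. Summing over the good states of this kind, Lemma~\ref{lem:good} and \eqref{eq:shift} give
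\[
W(u+\gamma x_i;\x')\ge e^{-\eps/2}(1-\eta-w_i)\,W(u;\x).
\]
Next apply Lemma~\ref{lem:good} and \eqref{eq:shift} to the pair $(u+\gamma x_i,\x')$ and the shift $-\gamma x_i'$. Summing over all states that are good for this pair,
\[
W(u';\x')\ge e^{-\eps/2}(1-\eta)\,W(u+\gamma x_i;\x').
\]
Since $w_i$ does not depend on the replacement value, we conclude that $\xi_i(t,\y)\le2\eta+w_i$.

A good state mentions at most $4h-1$ individuals, so $\sum_iw_i\le4h-1$. Also $2n\eta\le1$. Thus $\sum_i\xi_i\le4h\le k$ for every $t$ and $\y$. Finally, averaging over $t$ gives $\E w_i\le\pi(s\ge1)\le2e^{-\theta_0}$. So $\E\,\xi_i\le6e^{-\theta_0}\le\delta$. Integrating $f\le\xi_if+e^\eps\underline f_i$ over an event now gives $(\eps,\delta)$-DP.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Encode each coordinate of $Z_i$ by two bits of $Y_i$, using $1\mapsto(1,0)$, $-1\mapsto(0,1)$ and $0\mapsto(0,0)$. Fill the remaining $d-2D\ge d/4$ bits of each record with independent fair coins. Run the release and return the differences of the paired counts. The total mean squared error is at most $2d\Err^2\le9D\Err^2$.

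An i.i.d.\ prior on the $Z_i$ induces an i.i.d.\ prior on the $Y_i$, and $\{Z_i\ne0\}$ is an event $\{Y_i\in\S\}$. For this $\S$ we have $\E[N\mid T^*=t]=n\bar a(t)$. A bound that holds for every $t$ also holds given any event about $\hat T$. This proves (i), and together with Lemma~\ref{lem:cap} it proves (ii).

For (iii), choose the integer $b$ with $q=2^{-b}\in[\ta/\tr,2\ta/\tr)$. Then $q\le1/2$. Since $n\ta\ge1$, we also have $b\le\log_2(n\tr)\le d/4$. The first $b$ coin bits divide the complement of $\S$ into $2^b$ sets, each of prior probability $(1-p)q$. Given $t$, one of them has file-level posterior at least $(1-\bar a(t))q$. Its union with $\S$ has prior probability $p+(1-p)q\ge\ta/\tr$. Applying the profile to this union gives
\[
\bar a(t)+(1-\bar a(t))q\le\tr\{p+(1-p)q\}.
\]
Hence $\bar a(t)\le\tr p+(\tr-1)q/(1-q)\le\tr p+4\kappa/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
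Suppose $\alpha\le2^{-14}m/\sqrt j$. Let $\tau=m/n$ and $J=\lceil2^{11}j\rceil\le2^{12}j$. For $z=(z_1,\dots,z_J)\in(\{\pm1\}^D)^J$, let $P_{z,p}$ be the following i.i.d.\ prior. Each record is $0$ with probability $1-p$, and otherwise equals $z_l$ for a uniformly random label $l$. Define
\[
\mu_z=\frac mJ\sum_lz_l,\qquad E_z=\Big\{t:\|t-\mu_z\|^2\le2^{-12}\frac{m^2D}J\Big\},\qquad F_z(p)=P_{z,p}[\hat T\in E_z].
\]
We show that the mechanism must sometimes land in $E_z$ after seeing few of the $z_l$, and that it does so more often than is possible.

\emph{Step 1: accuracy.} Under $P_{z,\tau}$, the sum of the records has mean $\mu_z$ and total variance at most $mD$. Both $m$ and $\alpha^2$ are at most $2^{-15}m^2/J$. So
\[
\E\|\hat T-\mu_z\|^2\le2(m+\alpha^2)D\le2^{-13}m^2D/J,
\]
and Markov's inequality gives $F_z(\tau)\ge1/2$.

\emph{Step 2: lowering the prior.} Conditioning on $N$, we can write $F_z(p)=\sum_{l=0}^nc_l\,p^l(1-p)^{n-l}$, where the $c_l\ge0$ do not depend on $p$. Let $\nu(p)=\E_{z,p}[N\mid\hat T\in E_z]$. Differentiation gives
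\[
(\log F_z)'(p)=\frac{\nu(p)-np}{p(1-p)}.
\]
The function $\nu$ is the mean of an exponential family with natural parameter $\log\{p/(1-p)\}$, so it is nondecreasing. Thus $\nu(p)\le\nu(\tau)\le m/F_z(\tau)\le2m$ for $p\le\tau$. We also have $\nu(p)\le\Phi(p)$ and $1-p\ge1/2$. Integrating from $p_0$ to $\tau$ gives $F_z(p_0)\ge\frac12e^{-2A}\ge\frac12e^{-D/2}$. Since $\nu(p_0)\le j$, Markov's inequality yields, for every $z$,
\begin{equation}\label{eq:lower}
P_{z,p_0}[\hat T\in E_z,\ N\le2j]\ge\tfrac14e^{-D/2}.
\end{equation}

\emph{Step 3: unseen vectors.} Now draw $z$ uniformly. Condition on the labels of the records, on the vectors $z_l$ whose labels occur, and on $\hat T$. If $N\le2j$, then $J'\ge J/2$ labels do not occur, and their vectors remain independent and uniform. Let $R$ be their sum. The event $\hat T\in E_z$ says that $\|R-w\|^2\le2^{-12}JD$ for a vector $w$ fixed by the conditioning. This requires $|R_v-w_v|\le\sqrt{2^{-11}J}$ in at least $D/2$ coordinates $v$.

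The coordinates of $R$ are independent. Each takes values spaced by $2$, and each value has probability at most $1/\sqrt{J'}$. So a given coordinate satisfies the condition with probability at most
\[
\frac{\sqrt{2^{-11}J}+1}{\sqrt{J/2}}\le\frac1{32}+\frac1{32}=\frac1{16}.
\]
By a union bound over sets of coordinates, the average over $z$ of the left side of \eqref{eq:lower} is at most $2^D16^{-D/2}=2^{-D}$. For $D\ge8$ this is less than $\frac14e^{-D/2}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
We apply Lemma~\ref{lem:core} with $j=2k$, $p_0=ke^{-\eps}/n$ and $m=\min\{n/2,D/(32\eps)\}$. The hypotheses give $m\ge2^{27}j$, and $\Phi(p_0)=j$. Substituting $p=mx/n$,
\[
A\le k\log\frac{me^\eps}k+m\int_0^1\min\{2/x,\ e^\eps-1\}\,dx.
\]
The minimum of two positive numbers is at most their harmonic mean. So the integral is at most
\[
\int_0^1\frac{4(e^\eps-1)}{2+(e^\eps-1)x}\,dx=4\log\frac{e^\eps+1}2\le4\eps.
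\]
Hence $A\le k(\eps+\log n)+D/8\le D/4$, and Lemma~\ref{lem:core} gives the claim.
\end{proof}

\subsection{Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.} It suffices to establish
\begin{equation}\label{eq:suff}
n\bar a(t)\le\kappa/2+e^{\eps/2}n\bar p.
\end{equation}
Indeed, since $(1-1/\tr)/2\le1-\tr^{-1/2}$, this implies
\[
\bar a(t)\le(1-\tr^{-1/2})\,\ta+\tr^{-1/2}\,\tr\bar p\le\max\{\ta,\tr\bar p\}.
\]
By Lemma~\ref{lem:cap}, every $(\eps/2,\kappa/2)$-capped mechanism satisfies \eqref{eq:suff}.

For (a), a random sample of $\lfloor\kappa/2\rfloor$ records has error at most $n/\sqrt\kappa$. Alternatively, use Theorem~\ref{thm:mech} with parameters $\eps/2$, $\kappa/2$ and $\delta=4ne^{-d/\kappa}\le1$. Then $\theta_0\le16d/\kappa$, so the error is at most $304\,d/(\eps\sqrt\kappa)$. The better of the two gives the upper bound.

For (b), apply Lemma~\ref{lem:short} to the exact counts with $\beta=e^{-\eps\kappa/8}$, $B=\eps\kappa/4$ and $\lambda=\eps/2$. Since $(e^\lambda-1)/\lambda\le e^\lambda$, we obtain \eqref{eq:suff}.

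\emph{Lower bound.} Let the release meet $r^*$ for i.i.d.\ adversaries. If $\kappa\le2^{-31}n$, the bound follows from Lemma~\ref{lem:embed}(iii) and Lemma~\ref{lem:linear} with $k=4\kappa$.

Suppose instead that $\kappa>2^{-31}n$. It then suffices to prove $\Err\ge c\sqrt n$, and for large enough $C$ we have $d\ge800n\log(n\tr)\ge800n$. Let the records be uniform on $\{0,1\}^d$. Put $Z_i=2Y_i-\mathbf 1$ and $V=2T^*-n\mathbf 1$, and let $U=V-\sum_iZ_i$. The $n\times d$ matrix $\mathbf Z$ with rows $Z_i$ has independent sign entries and $n\le d$. Hence its operator norm satisfies $\E\|\mathbf Z\|^2\le Kd$ for a universal $K\ge1$ \cite[Theorem 4.4.5]{vershynin}.

Assume $\Err\le c_0\sqrt n$ with $c_0=1/(40\sqrt K)$. Then $\E\|U\|^2\le4c_0^2nd$ and $\E\|V\|^2\le10nd$. The variable $\langle Z_i,\sum_lZ_l\rangle$ has mean $d$ and variance $(n-1)d$. By the Cauchy--Schwarz inequality,
\[
\frac1n\sum_i\E|\langle Z_i,V\rangle-d|\le\sqrt{nd}+\Big(\frac{\E\|\mathbf Z\|^2\,\E\|U\|^2}n\Big)^{1/2}\le\frac d{10}.
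\]
Given the output, let $\S=\{y:\langle2y-\mathbf 1,V\rangle\ge d/2\}$ if $\|V\|^2\le100nd$, and let $\S=\emptyset$ otherwise. By Markov's inequality, the expected fraction of records in $\S$ is at least $1-\frac15-\frac1{10}>\frac12$.

On the other hand, for each fixed output, Hoeffding's inequality bounds the prior probability of $\S$ by $e^{-d/(800n)}\le1/(n\tr)\le\ta/\tr$. The profile then gives $\bar a(t)\le\ta\le1/2$ for every $t$. Averaging over $t$ gives a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cap}]
For the upper bound, use the better of a random sample and Theorem~\ref{thm:mech} with $\delta=1$, for which $\theta_0\le8d/k$. For the lower bound, combine Lemma~\ref{lem:embed}(ii) with Lemma~\ref{lem:linear}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(a) Let $\bar\chi=d/(64\log n)$ and take $C\ge2^{27}$. Then $m\le\chi(m)\le\bar\chi$, so $d\ge32$. Lemma~\ref{lem:embed}(i) gives the ceiling $\Phi(p)=np\,r^*(p)$. Take $p_0=p(j)$. Since $\chi(j)$ is finite, $0<p_0\le m/n$ and $\Phi(p_0)=j$. If $\Phi(p)>\ell$ then $p>p(\ell)$, so
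\[
\min\{m,\Phi(p)\}\le j+\int_j^m\mathbf 1\{p>p(\ell)\}\,d\ell.
\]
Integrate against $dp/p$ over $[p_0,m/n]$, and use $\log\{m/(np(\ell))\}=\eps^*(\ell)+\log(m/\ell)$. This gives
\begin{align*}
\frac A2&\le j\eps^*(j)+j\log\frac mj+\int_j^m\Big(\eps^*(\ell)+\log\frac m\ell\Big)d\ell\\
&=\chi(j)+\int_j^m\frac{\chi(\ell)}\ell\,d\ell+m-j\ \le\ \bar\chi\,(2+\log n)\ \le\ \frac d{32}.
\end{align*}
Thus $A\le D/4$, and Lemma~\ref{lem:core} applies.

(b) Let $B=3d\log(n+1)$. Set $k=j/2$ if $j\ge8$, and $k=0$ otherwise. Set $\eps=\max\{1,B/m\}$ if $m<n$, and $\eps=1$ otherwise. Recall that $\eps^*$ is nonincreasing and exceeds $2$. When $m<n$, we also have $\eps^*(\ell')\ge2B/\ell'$ for all $\ell'\in(m,n]$. Therefore
\begin{equation}\label{eq:margin}
\eps^*(\ell)\ge2\eps\ge\eps+1\qquad\text{for all }\ell\le m.
\end{equation}

We first find an $(\eps,k)$-capped mechanism with error $O(m/\sqrt j)$. If $m=n$, use a random sample, or a constant output when $k=0$. If $m<n$ and $k=0$, use the Laplace mechanism \cite{dmns}, whose error is $\sqrt2d/\eps\le m$. In the remaining case, use Theorem~\ref{thm:mech} with $\delta=1$. Since $\eps\ge B/m$, $\eps\ge\sqrt{B/m}$ and $d\log(4n)\le B$, its error is
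\[
O\bigg(\frac d{\eps\sqrt j}+\frac{\sqrt{d\log(4n)}}\eps+\sqrt{\frac d\eps}\bigg)=O\Big(\frac m{\sqrt j}+\sqrt m\Big)=O\Big(\frac m{\sqrt j}\Big).
\]
Round each answer to the nearest point of $\{0,\dots,n\}$, which at most doubles the error. Then replace the output by a uniform one with probability $n^{-2}$, which adds at most $1$ to the squared error. The result is still $(\eps,k)$-capped, and Lemma~\ref{lem:short} applies to it with this $B$.

Suppose the profile fails, so that $\ell=n\bar a(t)>n\bar p\,r^*(\bar p)$ for some $\M$, sets and output. Then $0<\bar p\le p(\ell)$. Hence $\eps^*(\ell)$ is finite and $n\bar p\le\ell e^{-\eps^*(\ell)}$. The following cases are exhaustive.
\begin{itemize}
\item If $2k\le\ell\le m$, then \eqref{eq:affine} and \eqref{eq:margin} give $\ell\le\ell/2+\ell/e$, which is false.
\item If $\ell\ge1$ and $\ell\notin[j,m]$, then Lemma~\ref{lem:short} with $\lambda=\eps^*(\ell)$ gives $\chi(\ell)<B+\ell\le B+\chi(\ell)/2$. This contradicts $\chi(\ell)\ge2B$.
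\item If $\ell<1$ and $k>0$, then $1\notin[j,m]$, so $\eps^*(\ell)\ge\chi(1)\ge2B$. Lemma~\ref{lem:short} gives $\ell\le e^Bn\bar p\le\ell e^{-B}$, which is false.
\end{itemize}
So the mechanism meets $r^*$ at the file level.
\end{proof}

\end{document}
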